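# A threshold for the Lagrange multiplier rule in linear models of a Pareto front

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donato (*Proc. R. Soc. Edinb.* A **146** (2016), 297–308) obtained a Lagrange multiplier rule for vector optimization in which interior points of the constraint cone are replaced by a tangent cone condition, assumption $S'_V$. We determine, up to an absolute constant factor, for how many criteria this assumption can always be secured by a linear reformulation. We consider problems with $m$ criteria, continuous affine data on a Banach space and pointwise inequality constraints in $L^p$, $1<p<\infty$, whose upper image is that of a given compact convex set. Put $p^*=\max\{p,p/(p-1)\}$. If $m<p^*+1$, every such set has a formulation with multipliers at all weakly minimal solutions. If $m\ge C_0p^*$, where $C_0$ is an absolute constant, there is a semi-algebraic set for which every such formulation lacks multipliers over almost every point of the Pareto front. For $p=2$ this already happens with 15 criteria.

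*Keywords:* Lagrange multiplier rule; vector optimization problems; Pareto front; non-negative factorization

2020 *Mathematics subject classification:* Primary 90C29; Secondary 90C48, 46N10

## 1. Introduction

We study the following vector optimization problem. Let $X$ and $Z_2$ be real Banach spaces, let $\Omega$ be a measure space, and let
$$1<p<\infty,\qquad q=p/(p-1),\qquad p^*=\max\{p,q\}.$$
The spaces $\mathbb R^m$ and $L^p=L^p(\Omega)$ are ordered by their positive cones $\mathbb R^m_+$ and $L^p_+$. Given continuous affine maps $f\colon X\to\mathbb R^m$, $g\colon X\to L^p$ and $h\colon X\to Z_2$, we put
$$K=\{x\in X\colon g(x)\in-L^p_+,\ h(x)=0\}$$
and consider the problem
$$\min_{x\in K}f(x).\tag{1.1}$$
A point $\bar x\in K$ is a weakly minimal solution if $f(\bar x)-f(x)\notin\operatorname{int}\mathbb R^m_+$ for all $x\in K$. The Pareto front $\operatorname{Min}Q$ of a set $Q\subset\mathbb R^m$ is the set of its minimal elements, and its upper image is $Q+\mathbb R^m_+$.

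**Definition 1.1.** Let $Q\subset\mathbb R^m$ be non-empty, compact and convex. Problem (1.1) is a *linear $L^p$-model* of $Q$ if
$$f(K)+\mathbb R^m_+=Q+\mathbb R^m_+.$$

Every model satisfies $\operatorname{Min}f(K)=\operatorname{Min}Q$. The spaces $X$, $Z_2$ and $\Omega$ are free, so a model may use any number of auxiliary variables and constraints.

In infinite dimensions the cone $L^p_+$ has empty interior. Assumption S [4] and its variants [6, 14] were designed for this situation in scalar problems. Donato [7] introduced the vector version, assumption $S'_V$. At a weakly minimal solution of (1.1) it is equivalent to the existence of Lagrange multipliers, so it cannot be weakened for a given model.

However, the assumption depends on the model. Let $(t_j)$ be dense in the unit simplex, let $\sigma(t)=\min_{y\in Q}t\cdot y$, and take
$$X=\mathbb R^m,\qquad f(y)=y,\qquad g(y)=\big(2^{-j}(\sigma(t_j)-t_j\cdot y)\big)_j\in\ell^p,\qquad h=0.$$
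This is a model of $Q$, so models always exist. When $Q$ is a disc in the plane, no constraint is active outside a countable subset of the front, and hence there are no multipliers there. This defect is removable: we shall see that another model of the disc has multipliers everywhere.

Our aim is to decide how far the rule of [7] can be extended by changing the model. Theorem 4.1 shows that assumption $S'_V$ can be secured at all weakly minimal solutions whenever $m<p^*+1$. Theorem 4.3, the main result, shows that this order of magnitude is optimal. For $m\ge C_0p^*$ there is a Pareto front over almost every point of which the rule fails in *all* linear $L^p$-models.

Let us compare these results with earlier work. The conditions in [4, 6, 7, 14], like the weakest multiobjective constraint qualification of Haeser and Ramos [13], concern a fixed constraint system. To treat all models at once we use the link between lifts and non-negative factorizations, which is due to Yannakakis [16] and was extended to finite-dimensional cones by Gouveia *et al.* [11]. Our factorizations have infinitely many terms, so lower bounds on their size do not suffice.

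The closest obstruction known to us comes from quantum information. De Gois *et al.* [5] (see also [2]) prove that a four-dimensional quantum system cannot be simulated with finite classical communication, using a zero-slope lemma for the kernel $|\langle x,y\rangle|^2$. Our example with 15 criteria in $L^2$ rests on a quaternionic relative of that obstruction, and we do not claim its mechanism as new.

To reach every $p$ with $O(p^*)$ criteria we use a different argument. It follows the lifting method of Chan *et al.* [3] and Göös *et al.* [10], combined with Grigoriev's parity construction [12]. In [3, 10] accuracy is gained by enlarging the encoding of each variable, which raises the rank of the kernel. Here the rank is bounded by the number of criteria and must stay fixed. The main new tool, proposition 3.4, is a lifting theorem whose error tends to zero for a single encoding of rank four, the incidence of points and planes in $\mathbb R^3$. One of its ingredients, the comparison of a line with a shifted line, has an arithmetic counterpart in [9].

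## 2. Preliminaries and definitions

In this section we collect the notions and known results that we need. Lebesgue measure is denoted by $|\cdot|$ and Hausdorff measure by $\mathcal H^{m-1}$. The tangent cone $T(M,0)$ consists of the limits of sequences $\gamma_jm_j$ with $\gamma_j>0$, $m_j\in M$ and $m_j\to0$.

For problem (1.1), the condition of [7, definition 3.1] reads as follows.

**Definition 2.1.** Assumption $S'_V$ holds at $\bar x\in K$ if
$$T(\hat M,0)\cap(-\operatorname{int}\mathbb R^m_+\times\{0\}\times\{0\})=\emptyset,$$
where
$$\hat M=\{(f(x)-f(\bar x)+y,\ g(x)+z,\ h(x))\colon x\in X\setminus K,\ y\in\mathbb R^m_+,\ z\in L^p_+\}.$$

**Theorem 2.2** (Donato [7]). *Let $\bar x$ be a weakly minimal solution of (1.1). Assumption $S'_V$ holds at $\bar x$ if and only if there are multipliers $t\in\mathbb R^m_+\setminus\{0\}$, $\lambda\in L^q_+$ and $\mu\in Z_2^*$ such that*
$$t\cdot(f(x)-f(\bar x))+\langle\lambda,g(x)\rangle+\mu(h(x))=0\quad\forall x\in X.\tag{2.1}$$

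The existence of the multipliers is [7, theorem 3.3 and corollary 3.4]. Conversely, (2.1) makes the functional $(t,\lambda,\mu)$ non-negative on $\hat M$, and so on $T(\hat M,0)$. This gives assumption $S'_V$.

**Definition 2.3.** A function $\Phi$ has a *$p$-factorization* on $U\times V$ if there are a measure space $\Omega$ and elements $a_u\in L^p_+(\Omega)$, $b_v\in L^q_+(\Omega)$ such that $\Phi(u,v)=\langle a_u,b_v\rangle$ for all $u\in U$ and $v\in V$.

No boundedness or measurability in $u$ and $v$ is required. The next lemma supplies both.

**Lemma 2.4.** *Let $U,V$ be bounded Borel subsets of a Euclidean space, and let $\Phi$ be continuous and have a $p$-factorization on $U\times V$. For every $\varepsilon>0$ there are compact sets $U'\subset U$, $V'\subset V$ with $|U\setminus U'|,|V\setminus V'|<\varepsilon$, a $\sigma$-finite space $\Omega$, and jointly measurable functions $a_\omega(u),b_\omega(v)\ge0$, vanishing outside $U'$ and $V'$ respectively, such that*
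$$\int_\Omega a_\omega(u)b_\omega(v)\,d\omega=\Phi(u,v)\quad\text{on }U'\times V',\qquad \int_\Omega\|a_\omega\|_p\|b_\omega\|_q\,d\omega<\infty.\tag{2.2}$$
*The norms in (2.2) refer to Lebesgue measure in $u$ and $v$.*

*Proof.* Replace $b_v$ by the unique element of least norm in the non-empty closed convex set
$$\Gamma(v)=\{b\in L^q_+\colon\langle a_u,b\rangle=\Phi(u,v)\ \forall u\in U\}.$$
If $v_j\to v$ in $V$, every weak cluster point of $(b_{v_j})$ lies in $\Gamma(v)$. By reflexivity, $v\mapsto\|b_v\|$ is therefore lower semicontinuous. By Lusin's theorem its restriction to some compact $V'\subset V$ with $|V\setminus V'|<\varepsilon$ is continuous.

If $v_j\to v$ in $V'$, uniqueness of the element of least norm gives $b_{v_j}\rightharpoonup b_v$. Uniform convexity then gives convergence in norm. Keeping the new family $(b_v)$, we treat $(a_u)$ in the same way and obtain $U'$.

Both families now have compact range on $U'$ and $V'$, so they are supported on a $\sigma$-finite part of $\Omega$. Uniform approximation by simple maps, with summable errors, gives jointly measurable representatives valid for every $u\in U'$ and $v\in V'$. The last integral in (2.2) is finite by Hölder's inequality and Fubini's theorem. □

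For a set $Y$ of vertices of a graph, let $\partial Y$ be the set of edges with exactly one end in $Y$.

**Theorem 2.5** (see [1]). *There is $c_0>0$ such that, for every sufficiently large even $n$, some 3-regular graph on $n$ vertices satisfies $\#\partial Y\ge c_0\,\#Y$ whenever $\#Y\le n/2$.*

We also use two classical facts. The gradient of a function in $W^{1,1}_{\rm loc}$ vanishes almost everywhere on its zero set [8, lemma 7.7]. A finite convex function on a Euclidean space is differentiable almost everywhere [15, theorem 25.5].

## 3. Kernels without a non-negative factorization

In this section we construct a non-negative polynomial kernel of rank $O(p^*)$ that has no $p$-factorization. We begin with a sparse quartic form.

Fix a graph as in theorem 2.5 with $n\ge4$. Number its edges $1,\dots,k-1$, where $k=3n/2+1$. Attach to its vertices $\nu$ signs $c_\nu$ whose product is $-1$. A set used as a subscript denotes a product, so that $z_I=\prod_{i\in I}z_i$. For $\rho\in\mathbb R^k$ and $z\in\{-1,1\}^k$ put
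$$P(\rho)=\sum_\nu(\rho_k^4-c_\nu\rho_k\rho_{\partial\{\nu\}})-\rho_k^4+L\sum_{i<k}(\rho_i^2-\rho_k^2)^2,$$
$$\Lambda(z)=(1+z_k)\sum_{\#Y\le n/4}c_Yz_{\partial Y}.$$
Write $\Lambda=\sum_I\hat\Lambda(I)z_I$ and $\Lambda_J=\sum_{I\subset J}\hat\Lambda(I)z_I$.

**Lemma 3.1.** *If $L$ is large enough, then $P\ge0$ on $\mathbb R^k$. For uniformly distributed $z$ one has $\mathbb E[P(z)\Lambda(z)]=-1$. Moreover, $\Lambda_J\ge0$ whenever $\#J\le c_0n/4$.*

*Proof.* By homogeneity and continuity it suffices to prove $P\ge0$ for $\rho_k=1$. There $P=P_0+LP_1$, with $P_0$ cubic and $P_1=\sum_{i<k}(\rho_i^2-1)^2$. At a zero of $P_1$ the signs $c_\nu\rho_{\partial\{\nu\}}$ have product $-1$, so one of them is $-1$ and $P_0\ge1$. Thus $\max\{-P_0,0\}/P_1$ vanishes near the zeros of $P_1$ and tends to zero at infinity. It is therefore bounded, which proves the first claim.

By expansion, distinct vertex sets of size at most $n/4$ have distinct boundaries. Hence $\mathbb E\Lambda=1$ and $\mathbb E[\Lambda z_kz_{\partial\{\nu\}}]=c_\nu$. This gives the second claim.

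Finally, let $\mathcal Y$ be the family of sets $Y$ with $\#Y\le n/4$ and $\partial Y\subset J$. The symmetric difference of two members has at most $n/2$ vertices and its boundary lies in $J$. It therefore has at most $\#J/c_0\le n/4$ vertices. So $\mathcal Y$ is a group, and $Y\mapsto c_Yz_{\partial Y}$ is a character of it. The sum of this character is $0$ or $\#\mathcal Y$, and $\Lambda_J(z)$ is that sum multiplied by $1$ or by $1+z_k$. □

We fix such an $L$. For $u,v\in\mathbb R^3$ let
$$\rho(u,v)=u_3-v_3-u_1v_2-u_2v_1.$$
This is the height of the point $u$ above a plane with coefficients $v$. Our kernel on $\mathbb R^{3k}\times\mathbb R^{3k}$ is
$$\Phi(\mathbf u,\mathbf v)=P\big(\rho(u^1,v^1),\dots,\rho(u^k,v^k)\big)\ge0.\tag{3.1}$$

We test it on random points and planes that are almost incident. Let $0<\delta<1$. Choose independently and uniformly
$$w\in[-2,2]^4,\qquad \xi,\eta\in[0,1],\qquad z\in\{-1,1\},$$
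and put
$$u=(\xi,\ w_2+w_1\xi,\ w_4+w_3\xi+\delta z),\qquad v=(\eta,\ w_3-w_1\eta,\ w_4-w_2\eta).$$
Here $w$ describes a line, $v$ a plane containing it, and $u$ a point of the line shifted vertically. Substitution gives $\rho(u,v)=\delta z$. Given $w$, the pair $(u,z)$ is independent of $v$.

Take $k$ independent copies $(w^i,\xi_i,\eta_i,z_i)$, and write $\mathbf u,\mathbf v,\mathbf z$ for the resulting $k$-tuples. Then $\mathbf u$ and $\mathbf v$ lie in $\mathcal B=[-5,5]^{3k}$, and
$$\Phi(\mathbf u,\mathbf v)=\delta^4P(\mathbf z).\tag{3.2}$$
Let $W_0=[-1,1]^4$, and let $\chi$ be the indicator of the event that all $w^i$ lie in $W_0$. In the rest of this section sets and functions on Euclidean spaces are Borel, and constants $C$ never depend on $\delta$.

**Lemma 3.2.**

(a) *If $|\alpha|,|\beta|,|\gamma|\le1$, then $|\mathbb E[\alpha(u)\beta(v)\gamma(w)z]|\le C\delta^{1/2}$.*

(b) *If $H\ge0$ and $G\subset W_0$, then $\mathbb E[H(u,v)1_G(w)]\le C(\mathbb E H(u,v)^2)^{1/2}|G|^{9/16}$.*

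(c) *If $A,B\subset\mathcal B$, then $\mathbb P(\mathbf u\in A,\mathbf v\in B)\le C\min\{|A|,|B|,(|A||B|)^{5/8}\}$.*

*The constants are absolute in (a) and (b), and depend only on $k$ in (c).*

*Proof.* (a) By conditional independence it suffices to bound $\mathbb E\,|\mathbb E[\alpha(u)z\mid w]|$. Fix $w_1,w_2$. Let $a(\xi,s)=\alpha(\xi,w_2+w_1\xi,s)$ on $[0,1]\times[-5,5]$, extended by zero, and let
$$R(w_3,w_4)=\int a(\xi,w_4+w_3\xi)\,d\xi.$$
Then
$$\mathbb E[\alpha(u)z\mid w]=\tfrac12\big(R(w_3,w_4+\delta)-R(w_3,w_4-\delta)\big).\tag{3.3}$$
Taking Fourier transforms in the second variable gives $\hat R(w_3,\zeta)=\int\hat a(\xi,\zeta)e^{iw_3\xi\zeta}d\xi$. By Plancherel's theorem,
$$\int|\hat R(w_3,\zeta)|^2dw_3=\frac{2\pi}{|\zeta|}\int|\hat a(\xi,\zeta)|^2d\xi.$$
Since $\sin^2(\delta\zeta)\le\delta|\zeta|$, the right-hand side of (3.3) has norm at most $C\delta^{1/2}$ in $L^2(dw_3\,dw_4)$. The Cauchy–Schwarz inequality gives (a).

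(b) For fixed $\xi,\eta,z$, neither $u$ nor $v$ changes when $w$ is translated along $d=(1,-\xi,\eta,-\xi\eta)$. Also, $G-\tau d\subset[-2,2]^4$ for $0\le\tau\le1$. Hence
$$\mathbb E[H1_G]=\mathbb E[HM],\qquad\text{where } M=\int_0^11_G(w+\tau d)\,d\tau.$$
Plancherel's theorem and the inequality $\min\{1,s^{-2}\}\le s^{-1/2}$ give
$$\int M^2dw\le C\int|\hat1_G(\zeta)|^2|\zeta\cdot d|^{-1/2}d\zeta.$$
Now $\zeta\cdot d=(\zeta_1+\zeta_3\eta)-\xi(\zeta_2+\zeta_4\eta)$. We apply twice the elementary bound
$$\int_0^1|a+bs|^{-1/2}ds\le C\max\{|a|,|b|\}^{-1/2},$$
and find that the mean of $|\zeta\cdot d|^{-1/2}$ over $\xi,\eta$ is at most $C|\zeta|^{-1/2}$. We may assume $|G|>0$. Splitting the integral at $|\zeta|=r=|G|^{-1/4}$, we obtain
$$\mathbb EM^2\le C(|G|^2r^{7/2}+|G|r^{-1/2})\le C|G|^{9/8}.$$
The Cauchy–Schwarz inequality gives (b).

(c) With the other variables fixed, the maps $(\xi,w_2,w_4)\mapsto u$ and $(\eta,w_3,w_4)\mapsto v$ preserve volume. So $\mathbf u$ and $\mathbf v$ have bounded densities, which gives the first two bounds.

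Let $\tilde{\mathbf u},\tilde{\mathbf v}$ be obtained from the same $w^i$ and fresh copies of the other variables. Conditional independence and the Cauchy–Schwarz inequality give
$$\mathbb P(\mathbf u\in A,\mathbf v\in B)^2\le\mathbb P(\mathbf u,\tilde{\mathbf u}\in A)\,\mathbb P(\mathbf v,\tilde{\mathbf v}\in B).$$
In one coordinate, the affine map $w\mapsto(u_2,u_3,\tilde u_2,\tilde u_3)$ has Jacobian $|\xi-\tilde\xi|^2$. Given the signs, the density of $(u,\tilde u)$ is thus at most $\Psi(u-\tilde u-(0,0,\delta z-\delta\tilde z))$, where
$$\Psi(x)=x_1^{-2}\,1_{\{|x_1|\le1,\ |x_2|\le2|x_1|,\ |x_3|\le2|x_1|\}}.$$
The function $\Psi$ belongs to $L^{4/3}(\mathbb R^3)$, so its $k$-fold tensor power belongs to $L^{4/3}(\mathbb R^{3k})$. Hölder's inequality yields $\mathbb P(\mathbf u,\tilde{\mathbf u}\in A)\le C|A|^{5/4}$. The same computation, without the shift, applies to $\mathbf v$. □

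Estimates (a) and (b) combine into a bound that is relative to the total mass, however small that mass is.

**Lemma 3.3.** *Let $\alpha,\beta\colon\mathbb R^3\to[0,1]$ and $r,s>0$. Put $F(w)=\mathbb E[\alpha(u)\beta(v)\mid w]$ and*
$$G=\{w\in W_0\colon F(w)\ge\delta^{1/30}rs/4\}.$$
*If $|\alpha'|\le\min\{\alpha,r\}$, $|\beta'|\le\min\{\beta,s\}$ and $|\gamma|\le1_G$, then, with an absolute constant $C$,*
$$|\mathbb E[\alpha'(u)\beta'(v)\gamma(w)z]|\le C\delta^{1/160}\,\mathbb EF.$$

*Proof.* Let $\tau=\mathbb EF/(rs)$. If $\tau\ge\delta^{2/5}$, lemma 3.2(a) gives the bound $C\delta^{1/2}rs\le C\delta^{1/10}\mathbb EF$.

Otherwise let $H=|\alpha'(u)\beta'(v)|/(rs)$. Then $H\le1$ and $\mathbb EH^2\le\tau$. Markov's inequality gives $|G|\le C\tau\delta^{-1/30}$. Lemma 3.2(b) now gives the bound
$$Crs\,\tau^{1/2}(\tau\delta^{-1/30})^{9/16}=C\tau^{1/16}\delta^{-3/160}\,\mathbb EF\le C\delta^{1/160}\,\mathbb EF.\qquad\square$$

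The next proposition is the central step. It shows that $\chi\Lambda$ has an almost non-negative mean on every product set that is not too small.

**Proposition 3.4.** *Let $D\ge1$ satisfy $30(D+3)\le c_0n/4$. There is a function $\varepsilon(\delta)\ge0$, tending to zero as $\delta\to0$, such that*
$$\mathbb E[1_E\,\chi\,\Lambda(\mathbf z)]\ge-\varepsilon(\delta)\,\mathbb P(E)$$
*for every event $E=\{\mathbf u\in A,\ \mathbf v\in B\}$ with $\mathbb P(E)\ge\delta^D$. The function $\varepsilon$ does not depend on $A$ and $B$.*

*Proof.* We may assume $\delta\le4^{-k}$. For $0\le i\le k$, let $\alpha_i$ be the average of $1_A(\mathbf u)$ over $(\xi_j,z_j)_{j>i}$, and let $\beta_i$ be the average of $1_B(\mathbf v)$ over $(\eta_j)_{j>i}$. Thus
$$\alpha_i=\alpha_i(u^1,\dots,u^i,w^{i+1},\dots,w^k),\qquad \beta_i=\beta_i(v^1,\dots,v^i,w^{i+1},\dots,w^k).\tag{3.4}$$
The product $F_i=\alpha_i\beta_i$ is the conditional probability of $E$ given all the $w^j$ and given $(\xi_j,\eta_j,z_j)_{j\le i}$. In particular $F_k=1_E$ and $\mathbb EF_i=\mathbb P(E)$.

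*Step 1: a partition of $E$.* Where all $F_i$ are positive, let $r_i,s_i$ be the integer powers of $2$ determined by
$$r_i/2<\alpha_i\le r_i,\qquad s_i/2<\beta_i\le s_i.\tag{3.5}$$
We call $R=(r_i,s_i)_{i=0}^k$ the *record* of the outcome, and put
$$J(R)=\{i\ge1\colon r_{i-1}s_{i-1}<\delta^{1/30}r_is_i\}.$$
A record is *admissible* if its entries lie in $[\delta^{D+2},1]$ and $\#J(R)\le30(D+3)$. There are at most $C(\log(1/\delta))^{2k+2}$ admissible records. Let $E_R$ be the part of $E$ with record $R$.

We show that the admissible parts cover almost all of $E$. By conditioning,
$$\mathbb P(E\cap\{F_0<\delta^{D+1}\})\le\delta^{D+1}\le\delta\,\mathbb P(E),$$
$$\mathbb P(E\cap\{F_i<\delta^{1/k}F_{i-1}\})=\mathbb E\big[F_i1_{\{F_i<\delta^{1/k}F_{i-1}\}}\big]\le\delta^{1/k}\,\mathbb P(E).$$
Consider an outcome in $E$ outside these $k+1$ events. Then $F_i\ge\delta^{D+2}$ for all $i$. Moreover, $F_i/F_{i-1}\ge\delta^{-1/30}/4$ for $i\in J(R)$, so
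$$\delta^{-D-1}\ge\frac{F_k}{F_0}\ge\delta\,4^{-k}\,\delta^{-\#J(R)/30}\ge\delta^{2-\#J(R)/30}.$$
Hence its record is admissible. The admissible parts therefore cover $E$ up to probability $(\delta+k\delta^{1/k})\mathbb P(E)$.

*Step 2: the signs outside $J(R)$ are almost uniform on $E_R$.* We claim that, for every record $R$,
$$|\mathbb E[1_{E_R}\,\chi\,z_I]|\le C\delta^{1/160}\,\mathbb P(E)\quad\text{whenever }I\not\subset J(R).\tag{3.6}$$
Choose $i\in I\setminus J(R)$. Freeze all variables with index less than $i$, and also $w^{i+1},\dots,w^k$. By (3.4), the integrand is $z_i$ times the following three factors.

- The first consists of $\chi$, the signs $z_j$ with $j\in I$, $j<i$, and the indicators of the conditions (3.5) with indices less than $i$. It is a function $\gamma(w^i)$.
- The second consists of $1_A(\mathbf u)$, the signs $z_j$ with $j\in I$, $j>i$, and the indicators of the conditions on $\alpha_i,\dots,\alpha_k$. It depends only on $u^i$ and $(\xi_j,z_j)_{j>i}$. Let $\alpha'(u^i)$ be its average over the latter variables.
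- The third consists of $1_B(\mathbf v)$ and the indicators of the conditions on $\beta_i,\dots,\beta_k$. It depends only on $v^i$ and $(\eta_j)_{j>i}$. Let $\beta'(v^i)$ be its average over the latter variables.

The conditional expectation of the integrand is thus $\mathbb E[\alpha'(u^i)\beta'(v^i)\gamma(w^i)z_i]$.

Regard $\alpha_i$ and $\beta_i$ as functions of $u^i$ and $v^i$. Then $|\alpha'|\le\min\{\alpha_i,r_i\}$ and $|\beta'|\le\min\{\beta_i,s_i\}$. The average of $\alpha_i\beta_i$ given $w^i$ is $F_{i-1}$. Where $\gamma\neq0$ we have $w^i\in W_0$ and, since $i\notin J(R)$,
$$F_{i-1}>r_{i-1}s_{i-1}/4\ge\delta^{1/30}r_is_i/4.$$
So lemma 3.3 applies. It bounds the modulus of the conditional expectation by $C\delta^{1/160}$ times the conditional probability of $E$. Averaging over the frozen variables proves (3.6).

*Step 3: conclusion.* For admissible $R$, lemma 3.1 gives $\Lambda_{J(R)}\ge0$. All terms of $\Lambda-\Lambda_{J(R)}$ are covered by (3.6), so
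$$\mathbb E[1_{E_R}\,\chi\,\Lambda]\ge-C\delta^{1/160}\,\mathbb P(E).$$
Summing over the admissible records and using step 1, we obtain the assertion with
$$\varepsilon(\delta)=C\big(\delta^{1/160}(\log(1/\delta))^{2k+2}+\delta^{1/k}\big).\qquad\square$$

The joint law of $\chi$ and $\mathbf v$ does not involve $\delta$, so neither does the hypothesis on $V$ in the next theorem.

**Theorem 3.5.** *Let $D>20p^*$ and $30(D+3)\le c_0n/4$. If $V\subset\mathcal B$ is a Borel set with $\kappa=\mathbb E[\chi1_V(\mathbf v)]>0$, then the kernel (3.1) has no $p$-factorization on $\mathcal B\times V$.*

*Proof.* Put $e=1/p^*$. For $A,B\subset\mathcal B$ and $E=\{\mathbf u\in A,\mathbf v\in B\}$ we have
$$\mathbb E[1_E\chi\Lambda]\ge-\varepsilon(\delta)\mathbb P(E)-C\delta^{De/5}\,\mathbb P(E)^{1-e/5}.\tag{3.7}$$
This follows from proposition 3.4 if $\mathbb P(E)\ge\delta^D$, and from the boundedness of $\Lambda$ otherwise.

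Take the geometric mean of the three bounds in lemma 3.2(c), with weights $1/p-e$, $1/q-e$ and $2e$. This gives $\mathbb P(E)\le C|A|^{1/p+e/4}|B|^{1/q+e/4}$. Both exponents are at most $1$ and $|\mathcal B|<\infty$, so
$$\mathbb P(E)^{1-e/5}\le C|A|^{1/p+e/20}|B|^{1/q+e/20}.$$

Let $a\in L^p_+(\mathcal B)$ and $b\in L^q_+(\mathcal B)$. Since $|\{a>r\}|\le\min\{|\mathcal B|,\|a\|_p^pr^{-p}\}$, we have
$$\int_0^\infty|\{a>r\}|^{1/p+e/20}dr\le C\|a\|_p,$$
and similarly for $b$. We apply (3.7) to $A=\{a>r\}$ and $B=\{b>s\}$, and integrate over $r,s>0$. The result is
$$\mathbb E[a(\mathbf u)b(\mathbf v)\chi\Lambda]\ge-\varepsilon(\delta)\,\mathbb E[a(\mathbf u)b(\mathbf v)]-C\delta^{De/5}\|a\|_p\|b\|_q.\tag{3.8}$$

Suppose now that a $p$-factorization exists. The vector $\mathbf z$ is independent of $(\chi,\mathbf v)$, so lemma 3.1 gives
$$\mathbb E[P(\mathbf z)\Lambda(\mathbf z)\chi1_V(\mathbf v)]=-\kappa.$$
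The densities of $\mathbf u$ and $\mathbf v$ are bounded uniformly in $\delta$. We can therefore choose $U'\subset\mathcal B$ and $V'\subset V$ in lemma 2.4, independently of $\delta$, so that
$$\mathbb E[P(\mathbf z)\Lambda(\mathbf z)\chi1_{U'}(\mathbf u)1_{V'}(\mathbf v)]\le-\kappa/2\quad\forall\delta\in(0,1).$$
Apply (3.8) to $a_\omega,b_\omega$ and integrate over $\omega$. By (2.2) and (3.2),
$$-\tfrac12\kappa\,\delta^4\ge-C\varepsilon(\delta)\delta^4-C\delta^{De/5}.$$
Since $De/5>4$, this is false for small $\delta$. □

For $p=2$ a much smaller kernel is available. Let $\mathbb H\cong\mathbb R^4$ denote the quaternions.

**Proposition 3.6.** *If $V\subset\mathbb H^2$ is a Borel set of positive measure, then $|v_1-u_1-u_2v_2|^2$ has no $2$-factorization on $\mathbb H^2\times V$.*

*Proof.* We may assume that $V$ is bounded. For $b\in L^2(\mathbb H^2)$ vanishing outside $V$, put
$$\mathcal Tb(u)=\int_{\mathbb H}b(u_1+u_2v_2,v_2)\,dv_2.$$
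For each $u_2$ this is square integrable in $u_1$. Its Fourier transform in $u_1$ is
$$\widehat{\mathcal Tb}(\zeta,u_2)=\int\hat b(\zeta,v_2)e^{i(\bar u_2\zeta)\cdot v_2}dv_2.$$
The map $u_2\mapsto\bar u_2\zeta$ has Jacobian $|\zeta|^4$, so Plancherel's theorem gives
$$\big\||\zeta|^2\widehat{\mathcal Tb}\big\|_2\le C\|b\|_2.$$
Thus $\mathcal Tb(\cdot,u_2)\in H^2(\mathbb R^4)$ for almost every $u_2$. Let $\partial$ be the derivative along the real axis in $u_1$. The symmetric second difference quotients of $\mathcal Tb$ in this direction have $L^2$ norm at most $C\|b\|_2$ and converge in $L^2$ to $\partial^2\mathcal Tb$. By [8, lemma 7.7], applied twice, $\partial^2\mathcal Tb=0$ almost everywhere on $\{\mathcal Tb=0\}$.

Suppose that a factorization exists. Let $U$ be a ball containing all points $(v_1-u_2v_2,u_2)$ with $v\in V$ and $|u_2|\le1$. Apply lemma 2.4 and put
$$M(\tau)=\int_{U'}\mathcal T1_{V'}(u_1+\tau,u_2)\,du,\qquad\tau\in\mathbb R.$$
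The function $\mathcal T1_{V'}\le\mathcal T1_V$ is bounded, so $M$ is continuous. Also, $\int_U\mathcal T1_{V'}$ is at least $|V'|$ times the volume of the unit ball of $\mathbb H$. Hence $M(0)>0$ if the parameter $\varepsilon$ in lemma 2.4 is small.

By (2.2),
$$\int_\Omega\int a_\omega(u)\,\mathcal Tb_\omega(u_1+\tau,u_2)\,du\,d\omega=\tau^2M(\tau).$$
Taking $\tau=0$ shows that $a_\omega\mathcal Tb_\omega=0$ almost everywhere, for almost every $\omega$. Hence also $a_\omega\partial^2\mathcal Tb_\omega=0$. We now take second difference quotients at $\tau=0$. Dominated convergence, with majorant $C\|a_\omega\|_2\|b_\omega\|_2$, gives $2M(0)=0$, a contradiction. □

## 4. Lagrange multiplier rule under a change of linear model

We now return to problem (1.1). First we show that with few criteria assumption $S'_V$ can always be secured. The passage from a factorization to a model follows [11, 16].

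**Theorem 4.1.** *If $m<p^*+1$, then every non-empty compact convex set $Q\subset\mathbb R^m$ has a linear $L^p$-model, with $L^p=\ell^p$, in which assumption $S'_V$ holds at every weakly minimal solution.*

*Proof.* Let $\Delta$ be the unit simplex of $\mathbb R^m$, and let
$$\Phi_Q(y,t)=t\cdot y-\sigma(t)\ge0,\qquad y\in\partial Q,\ t\in\Delta.$$
This function is bounded and Lipschitz. The boundary $\partial Q$ is the image of a sphere surrounding $Q$ under the metric projection onto $Q$. Therefore both $\partial Q$ and $\Delta$ meet at most $C2^{j(m-1)}$ half-open dyadic cubes of side $2^{-j}$, for $j\ge0$.

Suppose first that $p=p^*$, and choose $\varepsilon>0$ with $(1-\varepsilon)p>m-1$. For a dyadic cube $I$ of side $2^{-j}$ meeting $\Delta$, let $\phi_I(y)=\inf_{t\in I\cap\Delta}\Phi_Q(y,t)$. Let $I'$ be the parent of $I$, with the convention $\phi_{I'}=0$ for $j=0$. Then $0\le\phi_I-\phi_{I'}\le C2^{-j}$. Put
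$$a_y(I)=2^{j\varepsilon}(\phi_I(y)-\phi_{I'}(y)),\qquad b_t(I)=2^{-j\varepsilon}1_I(t).$$
We have $b_t\in\ell^1_+\subset\ell^q_+$, and $a_y\in\ell^p_+$ because $\sum_j2^{j(m-1)}2^{-j(1-\varepsilon)p}<\infty$. The sum $\langle a_y,b_t\rangle$ telescopes to $\Phi_Q(y,t)$.

If $q=p^*$, we exchange the roles of $y$ and $t$. In both cases $\Phi_Q(y,t)=\langle a_y,b_t\rangle$ with $a_y\in\ell^p_+$ and $b_t\in\ell^q_+$.

Take $X=\mathbb R^m\times\ell^p$, $Z_2=\ell^\infty(\Delta)$ and
$$f(y,a)=y,\qquad g(y,a)=-a,\qquad h(y,a)=\left(\frac{t\cdot y-\sigma(t)-\langle a,b_t\rangle}{1+\|b_t\|_q}\right)_{t\in\Delta}.$$
The factorization gives $\partial Q\subset f(K)$. Every $y\in f(K)$ satisfies $t\cdot y\ge\sigma(t)$ for all $t\in\Delta$, so $f(K)\subset Q+\mathbb R^m_+$. Since $Q\subset\partial Q+\mathbb R^m_+$, this is a model of $Q$.

If $\bar x$ is weakly minimal, then $f(\bar x)-\operatorname{int}\mathbb R^m_+$ does not meet $Q+\mathbb R^m_+$. Separation gives $t\in\Delta$ with $t\cdot f(\bar x)=\sigma(t)$. Then (2.1) holds with $\lambda=b_t$ and $\mu(\zeta)=-(1+\|b_t\|_q)\zeta_t$, and theorem 2.2 applies. □

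For the negative result we use sets of non-negative functions. Let $\Sigma$ be a compact smooth manifold without boundary, of dimension $l\ge1$, with a smooth positive probability measure. Let $\mathcal V\subset C^\infty(\Sigma)$ be an $m$-dimensional space such that
$$1\in\mathcal V,\qquad\{d\varphi(\theta)\colon\varphi\in\mathcal V\}=T^*_\theta\Sigma\quad\forall\theta\in\Sigma.\tag{4.1}$$
The strictly positive functions form a non-empty open subset of $\mathcal V$. We use a basis of such functions to identify $\mathcal V$ with $\mathbb R^m$, and put
$$\mathcal C=\{\varphi\in\mathcal V\colon\varphi\ge0\text{ on }\Sigma\},\qquad Q_{\mathcal V}=\Big\{\varphi\in\mathcal C\colon\int_\Sigma\varphi\le1\Big\}.$$
The set $Q_{\mathcal V}$ is compact and convex, with non-empty interior. Every non-zero element of $\mathbb R^m_+$ is a strictly positive function. So $\varphi\in Q_{\mathcal V}$ is minimal exactly when it has a zero, that is,
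$$\operatorname{Min}Q_{\mathcal V}=Q_{\mathcal V}\cap\partial\mathcal C.$$
In particular, this front has positive and finite $\mathcal H^{m-1}$ measure.

**Lemma 4.2.** *Suppose that there is no Borel set $\Theta\subset\Sigma$ of positive measure for which $(\varphi,\theta)\mapsto\varphi(\theta)$ has a $p$-factorization on $\partial\mathcal C\times\Theta$. Then, in every linear $L^p$-model of $Q_{\mathcal V}$ and for $\mathcal H^{m-1}$-almost every $\varphi\in\operatorname{Min}Q_{\mathcal V}$, assumption $S'_V$ fails at all $\bar x\in K$ with $f(\bar x)=\varphi$.*

*Proof.* Fix a model. Let $\Theta$ be the set of $\theta\in\Sigma$ for which some $\lambda_\theta\in L^q_+$ satisfies
$$f(x)(\theta)=\langle\lambda_\theta,-g(x)\rangle\quad\forall x\in K.$$
By weak compactness, the points admitting such a $\lambda_\theta$ of norm at most $j$ form a closed set. Hence $\Theta$ is Borel.

For each $\varphi\in\partial\mathcal C$ there is $c>0$ with $c\varphi\in\operatorname{Min}Q_{\mathcal V}$, and so $c\varphi=f(x)$ for some $x\in K$. The elements $a_\varphi=-g(x)/c$ and $\lambda_\theta$ form a $p$-factorization on $\partial\mathcal C\times\Theta$. Therefore $\Theta$ is a null set.

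By (4.1), the pairs $(\theta,\varphi)$ with $\varphi(\theta)=0$ and $d\varphi(\theta)=0$ form a smooth vector bundle of rank $m-l-1$ over $\Sigma$. Its total space has dimension $m-1$, and the part over $\Theta$ is null. The image of that part under the smooth projection to $\mathcal V$ is $\mathcal H^{m-1}$-null. Every zero of a non-negative function is a critical point, so almost every $\varphi\in\operatorname{Min}Q_{\mathcal V}$ has no zero in $\Theta$.

The boundary of $Q_{\mathcal V}+\mathbb R^m_+$ is the graph of a finite convex function over the hyperplane orthogonal to $(1,\dots,1)$. Hence this set has a unique supporting hyperplane at almost every point of the front.

Take $\varphi\in\operatorname{Min}Q_{\mathcal V}$ with both properties, and let $\theta$ be a zero of $\varphi$. Evaluation at $\theta$ attains its minimum over $Q_{\mathcal V}+\mathbb R^m_+$ at $\varphi$. Suppose that assumption $S'_V$ holds at some $\bar x\in K$ with $f(\bar x)=\varphi$. Theorem 2.2 gives
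$$t\cdot(f(x)-\varphi)=\langle\lambda,-g(x)\rangle\ge0\quad\forall x\in K.$$
So $t$ also attains its minimum over $Q_{\mathcal V}+\mathbb R^m_+$ at $\varphi$, and must be a positive multiple of evaluation at $\theta$. This gives $\theta\in\Theta$, a contradiction. □

**Theorem 4.3.** *There is an absolute constant $C_0$ with the following property. Let $1<p<\infty$ and $m\ge C_0p^*$, or let $p=2$ and $m=15$. Then there is a compact convex semi-algebraic set $Q\subset\mathbb R^m$, with $\mathcal H^{m-1}(\operatorname{Min}Q)>0$, such that every linear $L^p$-model of $Q$ behaves as follows. For $\mathcal H^{m-1}$-almost every $y\in\operatorname{Min}Q$, assumption $S'_V$ and the multiplier rule (2.1) fail at all $\bar x\in K$ with $f(\bar x)=y$.*

*Proof.* Let $D=\lfloor20p^*\rfloor+1$. Choose the graph of § 3 with $30(D+3)\le c_0n/4$ and $n\le C_1p^*$, where $C_1$ is absolute. Let $\Sigma=(\mathbb R/2\pi\mathbb Z)^{3k}$, with points $\theta=(\theta^1,\dots,\theta^k)$, each $\theta^i$ being a triple of angles.

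For each vertex $\nu$, consider the real trigonometric polynomials of degree at most $4$ in the twelve angles belonging to $\theta^i$, $i\in\partial\{\nu\}\cup\{k\}$. Let $\mathcal V_0$ be the sum of these $n$ spaces. Then $\dim\mathcal V_0\le9^{12}n$, and we set $C_0=9^{12}C_1$.

For $m\ge C_0p^*$, let $\mathcal V\supset\mathcal V_0$ be any $m$-dimensional space of trigonometric polynomials. It contains the constants and the sine and cosine of each angle, so (4.1) holds. The set $Q=Q_{\mathcal V}$ is semi-algebraic by the Tarski–Seidenberg theorem.

We verify the hypothesis of lemma 4.2. Let $\Theta\subset\Sigma$ be a Borel set of positive measure. Below, $\cos$ and $\arccos$ act coordinatewise. Averaging over translations of $\Sigma$, we find $\theta_0$ such that the set
$$V=\{\mathbf v\in\mathcal B\colon\theta_0+\arccos(\mathbf v/5)\in\Theta\}$$
satisfies $\mathbb E[\chi1_V(\mathbf v)]>0$. For $\mathbf u\in\mathcal B$ put
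$$\varphi_{\mathbf u}(\theta)=\Phi(\mathbf u,5\cos(\theta-\theta_0)).$$
Each monomial of $P$ has degree $4$ and involves only the index $k$ and the edges at one vertex. Since $\rho(u,v)$ is affine in $v$, it follows that $\varphi_{\mathbf u}\in\mathcal V_0$.

The function $\varphi_{\mathbf u}$ is non-negative. It has a zero, because $\Phi(\mathbf u,\mathbf v)=0$ at the point $\mathbf v\in\mathcal B$ with $v^i=(0,0,u^i_3)$. Thus $\varphi_{\mathbf u}\in\partial\mathcal C$. Finally,
$$\varphi_{\mathbf u}(\theta_0+\arccos(\mathbf v/5))=\Phi(\mathbf u,\mathbf v).$$
A $p$-factorization on $\partial\mathcal C\times\Theta$ would therefore give one of $\Phi$ on $\mathcal B\times V$, contrary to theorem 3.5. Lemma 4.2 proves the first case.

For $p=2$ and $m=15$, let $\Sigma$ be the quaternionic projective plane. Let $\mathcal V$ consist of the functions $[x]\mapsto x^*Ax/|x|^2$, where $A$ is a Hermitian $3\times3$ quaternionic matrix. Its dimension is $3+3\cdot4=15$, it contains the constants, and $Q_{\mathcal V}$ is semi-algebraic. At $[1,0,0]$ the entries $A_{12}$ and $A_{13}$ produce all differentials. The unitary group acts transitively on $\Sigma$ and preserves $\mathcal V$, so (4.1) holds.

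For $u\in\mathbb H^2$, let $\varphi_u$ correspond to $A=r^*r$, where $r$ is the row $(-u_1,-u_2,1)$. Then $\varphi_u\in\partial\mathcal C$ and
$$\varphi_u([1,v_2,v_1])=\frac{|v_1-u_1-u_2v_2|^2}{1+|v|^2}.$$
This chart covers $\Sigma$ up to a null set, and the denominator can be absorbed into the factor that depends on $v$. Proposition 3.6 therefore verifies the hypothesis of lemma 4.2. □

Theorems 4.1 and 4.3 together give the order of the threshold.

**Corollary 4.4.** *For $1<p<\infty$, let $N(p)$ be the least $m$ for which some non-empty compact convex subset of $\mathbb R^m$ has no linear $L^p$-model satisfying assumption $S'_V$ at all weakly minimal solutions. Then*
$$p^*+1\le N(p)\le\lceil C_0p^*\rceil,\qquad 3\le N(2)\le15.$$

**Remark 4.5.** Theorem 4.3 excludes the multipliers themselves. Hence, within linear $L^p$-models, no other constraint qualification can overcome it. The constant $C_0$ obtained above is very large, and we have not determined the exact value of $N(p)$ for any $p$.

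## References

1. B. Bollobás. The isoperimetric number of random regular graphs. *Eur. J. Combin.* **9** (1988), 241–244.
2. R. Castellano, P. Sekatski and N. Brunner. The cost of classically simulating quantum communication is as high as it could be. Preprint, arXiv:2610.19060 (2026).
3. S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* **63** (2016), article 34.
4. P. Daniele and S. Giuffrè. General infinite dimensional duality and applications to evolutionary network equilibrium problems. *Optim. Lett.* **1** (2007), 227–243.
5. C. de Gois, T. S. R. Santos and C. Vieira. Quantum communication and Bell nonlocality require infinite classical communication to simulate. Preprint, arXiv:2609.04182 (2026).
6. M. B. Donato. The infinite dimensional Lagrange multiplier rule for convex optimization problems. *J. Funct. Analysis* **261** (2011), 2083–2093.
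7. M. B. Donato. Generalized Lagrange multiplier rule for non-convex vector optimization problems. *Proc. R. Soc. Edinb.* A **146** (2016), 297–308.
8. D. Gilbarg and N. S. Trudinger. *Elliptic partial differential equations of second order*, 2nd edn (Springer, 1983).
9. M. Göös, N. Harms, F. K. Richter and A. Sofronova. No constant-cost protocol for point–line incidence. Preprint, arXiv:2604.03805 (2026).
10. M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.* **45** (2016), 1835–1869.
11. J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38** (2013), 248–264.
12. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.* **259** (2001), 613–622.
13. G. Haeser and A. Ramos. Constraint qualifications for Karush–Kuhn–Tucker conditions in multiobjective optimization. *J. Optim. Theory Applic.* **187** (2020), 469–487.
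14. A. Maugeri and D. Puglisi. A new necessary and sufficient condition for the strong duality and the infinite dimensional Lagrange multiplier rule. *J. Math. Analysis Applic.* **415** (2014), 661–676.
15. R. T. Rockafellar. *Convex analysis* (Princeton University Press, 1970).
16. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* **43** (1991), 441–466.
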